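# Testing Lipschitz Functions with Two Output Bits Requires Exponentially Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A function from the hypercube $\{0,1\}^d$ to a connected graph $H$ is *Lipschitz* if flipping one input bit moves the output by at most one edge. For integer-valued functions, this property can be tested with $O(d/\epsilon)$ queries.

We show that when $H$ is the square $\{0,1\}^2$, testing requires $2^{\Omega(d)}$ queries for some constant $\epsilon>0$, even with adaptivity and two-sided error. We then classify all connected triangle-free ranges. If $H$ has a 4-cycle, the exponential lower bound holds. Otherwise, $O(d^3/\epsilon)$ queries suffice.

We prove a similar dichotomy for testing whether a given $q$-coloring of the hypercube is proper. For $q=3$, again $O(d^3/\epsilon)$ queries suffice. For every fixed $q\ge4$ and sufficiently small constant $\epsilon$, the problem requires $2^{\Omega(d)}$ queries. As an application, every local Lipschitz filter for $\{0,1\}^2$-valued functions that keeps its output in this range makes $2^{\Omega(d)}$ lookups.

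## 1 Introduction

Let $H$ be a connected graph with shortest path metric $d_H$. A function $f:\{0,1\}^d\to H$ is *Lipschitz* if $d_H(f(x),f(y))\le\|x-y\|_1$ for all $x,y$. When $H$ is the grid $\mathbb Z^t$, this says that a vector of counts has sensitivity at most 1, in the sense used in differential privacy. A *tester* queries $f$ and decides whether it is Lipschitz or $\epsilon$-far from Lipschitz.

Jha and Raskhodnikova [11] introduced this problem. On the line $\{1,\dots,n\}$, they gave an $O((\log n)/\epsilon)$-query tester that works for every graph $H$. On the hypercube, they gave a polynomial tester for integer-valued functions, and showed that the range $\{0,1,2\}$ has complexity $\Theta(d)$ for constant $\epsilon$. Their work leaves open whether the range matters on the hypercube.

We show that one more point in the range can raise the complexity from linear to exponential. The hard range is $\{0,1\}^2$, where the property just says that *no edge of the hypercube changes both output bits*. Four points are necessary, since a connected graph on at most three vertices is a path or a clique.

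**Previous work on Lipschitz functions and colorings.** The hypercube tester of [11] was extended to hypergrids in [2]. Chakrabarty and Seshadhri [5] obtained an $O(d/\epsilon)$-query tester for all real-valued functions on the hypercube. Local filters for real-valued functions need exponentially many lookups in general [3], but $d^{O(r)}$ suffice for the range $[0,r]$ [13]. To our knowledge, no superlinear testing lower bound was known on the hypercube for a fixed finite range.

Our problems are instances of testing assignments to constraint satisfaction problems. Strong lower bounds in that area are due to Ben-Sasson, Harsha and Raskhodnikova [4], Yoshida [16], and Chen, Valeriote and Yoshida [7]. The closest is [16], which classifies the targets of list homomorphisms. Those proofs are free to choose the constraint graph and the lists or constraints placed on it. Here the graph is the whole hypercube, all edges carry the same constraint, and no values are prescribed.

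### 1.1 Our Results and Techniques

We write $\mathcal H_d$ for the hypercube graph and give $\{0,1\}^2$ the Hamming metric.

**Lower bounds.** Our main result is the following theorem.

**Theorem 1.1 (Two output bits).** *There is a constant $\epsilon>0$ such that every $\epsilon$-tester for the Lipschitz property of functions $f:\mathcal H_d\to\{0,1\}^2$ makes $2^{\Omega(d)}$ queries. The tester may be adaptive and have two-sided error.*

Distances in the range are integers, so it does not help to require rejection only of functions far from $c$-Lipschitz, for any $c<2$.

Lipschitz functions into the square are equivalent to proper 4-colorings (Fact 2.1). Theorem 1.1 is therefore the case $q=4$ of the next theorem, proved in Section 3.

**Theorem 1.2 (Colorings).** *For every fixed $q\ge4$ there is $\epsilon>0$ such that every (adaptive, two-sided error) $\epsilon$-tester for properness of $q$-colorings of $\mathcal H_d$ makes $2^{\Omega(d)}$ queries. Moreover, for large $d$, some coloring that is $\epsilon$-far from proper has only a $2^{-\Omega(d)}$ fraction of monochromatic edges.*

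Both $\epsilon$ and the constant in the exponent are very small, and we have not optimized them.

The hard instances split the hypercube into subcubes, each carrying two labels from an exponentially large set. Some of the subcubes, called *cells*, encode a 2-CNF formula. The formula is satisfiable if the labels differ and far from satisfiable if they are equal. Finding a cell with equal labels is a collision problem and takes exponentially many queries.

The difficulty is that such cells are exponentially rare, so a repair can afford to rewrite all of them and their surroundings. We prevent this with *frozen* colorings, in which every vertex sees all other colors. Our key lemma (Lemma 3.2) implies that if a proper coloring mostly agrees with a certain frozen one, then agreement on most of the domain is forced by an exponentially small fraction of the points. There are so few choices for these points that a union bound applies. A cheap repair therefore cannot concentrate its changes around randomly placed cells.

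**A dichotomy.** The square is the only obstruction among triangle-free ranges.

**Theorem 1.3 (Triangle-free ranges).** *Let $H$ be a connected triangle-free graph, finite or infinite, and consider the Lipschitz property of functions $f:\mathcal H_d\to H$.*

1. *If $H$ has no 4-cycle, there is a nonadaptive one-sided error tester with $O(d^3/\epsilon)$ queries. The implied constant does not depend on $H$.*
2. *If $H$ has a 4-cycle, then $2^{\Omega(d)}$ queries are necessary for the constant $\epsilon$ of Theorem 1.1.*

**Corollary 1.4.** *Properness of 3-colorings of $\mathcal H_d$ can be tested with $O(d^3/\epsilon)$ queries.*

Both statements are proved in Section 4. We do not classify ranges that contain triangles.

**Origins of the techniques.** Alon et al. [1] use an extremal argument to show that certain colorings of $\mathbb Z^d$ cannot be changed on a finite set. Lemma 3.2 can be seen as a robust analogue, and we use it in the manner of the container method [12]. Our formulas are built by Erdős's deletion method [8]. That partial maps to the square can encode Boolean constraints is known from work of Feder and Hell [9]. The tester is analyzed by lifting to a covering tree, a standard device for targets without 4-cycles (see [6]), and by averaging over a base point as in [10].

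### 1.2 Applications

Both corollaries below are proved in Section 5.

**Programs with integer outputs.** The sensitivity of a black-box program that returns one integer can be tested with $O(d/\epsilon)$ executions. For two integers this is no longer possible.

**Corollary 1.5.** *The lower bound of Theorem 1.1 holds for the range $(\mathbb Z^t,\ell_p)$, for all $t\ge2$ and $p\in[1,\infty)$.*

**Local reconstruction.** The efficient bounded-range filters of [13] have no counterpart for the square.

**Corollary 1.6.** *Every local Lipschitz filter for functions $\mathcal H_d\to\{0,1\}^2$, with output in $\{0,1\}^2$, makes $2^{\Omega(d)}$ lookups on some query.*

As in [11], repairs must take values in the given range, and this is essential. The plane $(\mathbb R^2,\ell_1)$ is isometric to $(\mathbb R^2,\ell_\infty)$, so with real-valued repairs the problem splits into two scalar problems.

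## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. For a binary string $x$, let $|x|$ be its weight and $\chi(x)=|x|\bmod2$. Products of graphs are Cartesian.

**Testers and filters.** A function is *$\epsilon$-far* from a property if at least an $\epsilon$ fraction of its values must be changed to obtain the property. An *$\epsilon$-tester* accepts functions with the property and rejects $\epsilon$-far functions, each with probability at least $2/3$. An edge is *violated* by $f$ if the values at its endpoints are at distance more than 1. A function on $\mathcal H_d$ is Lipschitz iff it violates no edge.

A *local Lipschitz filter* uses lookups to $f$ to answer queries to a function $g$ determined by $f$ and a random seed. If $f$ is Lipschitz, then $g=f$ with probability at least $2/3$. For every $f$, we require $g$ to be Lipschitz with probability at least $9/10$. (In [11] this probability is 1.)

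**Colorings.** A *$q$-coloring* is a function into $\mathbb Z_q=\{0,\dots,q-1\}$. It is *proper* if no edge is monochromatic. Two colorings are *disjoint* if they differ at every point.

We identify the square with the cycle $\mathbb Z_4$. Write $y\sim y'$ if $y$ and $y'$ are equal or adjacent, that is, if $y-y'\neq2$. For functions, $\sim$ is meant pointwise. The following fact is immediate.

**Fact 2.1.** *Let $\sigma,\sigma':\mathcal H_d\to\mathbb Z_4$. Then $\sigma$ is Lipschitz iff $\sigma+2\chi$ is a proper 4-coloring. Also, $\sigma\sim\sigma'$ iff $\sigma+2\chi$ and $\sigma'+2\chi+2$ are disjoint.*

A proper $q$-coloring is *frozen* if every vertex has neighbors of all $q-1$ other colors. Such colorings of hypercubes are studied in [14] as *fall colorings*. We include a construction for completeness.

**Claim 2.2.** *For every $q\ge4$, some hypercube has a frozen $q$-coloring.*

*Proof.* For $q=4$, color $p\in\mathcal H_3$ by $(p_1+p_3,\,p_2+p_3)\bmod2$.

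Now let $c$ be a frozen $q$-coloring of $\mathcal H_k$. We use the $q+1$ colors $1,\dots,q-1,*_0,*_1$. For $e\in\{0,1\}$ and $0\le i,j<q$, put $j'=(j-2e)\bmod q$. Define $\pi_{e,i}(j)$ to be $j'+1$ if $j'<i$, to be $*_e$ if $j'=i$, and to be $j'$ if $j'>i$. Then $\pi_{e,i}$ is injective and misses only $*_{1-e}$. Since $q\ge4$, we have $\pi_{0,i}(j)\neq\pi_{1,i'}(j)$ for all $i,i',j$.

Take a second hypercube whose coordinates are indexed by $\mathbb F_2^q$. Let $i(y)$ be the image of the sum of the indices of the ones of $y$ under a fixed surjection onto $\{0,\dots,q-1\}$. Every $y$ has neighbors with all values of $i$. Color $(p,y)$ by $\pi_{\chi(y),i(y)}(c(p))$. This coloring is proper. A vertex sees $*_{1-\chi(y)}$ by changing $y$, and all remaining colors by changing $p$. □

**Real-valued functions.** The next result is used only in Section 4.

**Fact 2.3 ([5], analysis of the edge tester).** *If $f:\mathcal H_d\to\mathbb R$ is $\epsilon$-far from Lipschitz, then it violates an $\Omega(\epsilon/d)$ fraction of the edges.*

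## 3 Lower Bound for Colorings of the Hypercube

In this section we prove Theorem 1.2. Fix $q\ge4$ and a frozen $q$-coloring $c$ of $\mathcal H_k$ with $c(0)=0$. Set
$$K=2q-5,\qquad \delta=2^{-58},\qquad \epsilon=\delta\cdot2^{-(kK+k+K+3)}.$$
Asymptotic notation refers to a parameter $n\to\infty$.

The proof rests on two lemmas. The first describes the contents of a cell.

**Lemma 3.1 (Gadget).** *There is a constant $\kappa>0$ such that the following holds for large $n$ and all $L\le2^{\kappa n}$. The hypercube $Q=\mathcal H_{42n+16}$ has proper $q$-colorings $S_F^{a,b}$, indexed by $F\subseteq[K]$ and $a,b\in[L]$, with these properties.*

1. *$S_{\{1\}}^{a,b}$ does not depend on $b$, and $S_{\{2\}}^{a,b}$ does not depend on $a$. For all other nonempty $F$, the coloring $S_F^{a,b}$ depends on neither label.*
2. *For $i\notin F$, the colorings $S_F^{a,b}$ and $S_{F\cup\{i\}}^{a,b}$ are disjoint, unless $F=\emptyset$ and $a=b$.*
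3. *For every $a$ and every proper $q$-coloring $g$ of $Q$, more than $\delta|Q|$ points $v$ satisfy $g(v)=S_{\{i\}}^{a,a}(v)$ for some $i\in[K]$.*

Let $X=(\mathcal H_n)^k$. A *$j$-neighbor* of $x\in X$ is a neighbor that differs from $x$ in the $j$th block. Call $T\subseteq X$ *closed* if it contains every point that has a $j$-neighbor in $T$ for each $j\in[k]$.

**Lemma 3.2 (Closed sets).** *There is a family $\mathcal T$ of subsets of $X$, with $\log|\mathcal T|=O(n2^{-\epsilon n}|X|)$, such that every closed set $T$ contains some $T_0\in\mathcal T$ satisfying*
$$|X\setminus T_0|\le2^k\big(|X\setminus T|+\epsilon|X|\big).$$

We derive the theorem in Section 3.1. Lemma 3.2 is proved in Section 3.2, and Lemma 3.1 in Sections 3.3 and 3.4.

### 3.1 The hard instances

Let $L$ be the largest even integer not exceeding $2^{\min\{\kappa,\epsilon/4\}n}$.

Define $\xi:\mathcal H_k\times\{0,1\}\to\mathbb Z_q$ as follows. Put $\xi(p,1)=c(p)$ and $\xi(0,0)=0$. For $p\neq0$, let $\xi(p,0)$ be the least element of $\{0,1\}\setminus\{c(p)\}$ if $|p|$ is odd, and the least element of $\{2,3\}\setminus\{c(p)\}$ if $|p|$ is even. Then $\xi$ vanishes at the origin $(0,0)$ and at all its neighbors. It changes value along every edge that avoids the origin.

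For $x\in X$, let $p(x)\in\mathcal H_k$ list the parities of its blocks. Our domain is the hypercube
$$D=X^K\times\{0,1\}^K\times Q,$$
of dimension $\Theta(n)$. An instance is specified by two *label tables* $\mathbf a:X^{K-1}\to[L]$ and $\mathbf b:X\to[L]$. At a point $(x,\tau,v)\in D$, put
$$a=\mathbf a(x_2,\dots,x_K),\qquad b=\mathbf b(x_1),\qquad F=\{i:(p(x_i),\tau_i)\neq(0,0)\},$$
and define
$$f(x,\tau,v)=S_F^{a,b}(v)+\sum_{i=1}^K\xi(p(x_i),\tau_i)\pmod q.\tag{1}$$
Property 1 of Lemma 3.1 gives the following observation.

$(*)$ For fixed $F$ and $i\in F$, the coloring $S_F^{a,b}$ does not depend on $x_i$.

**Claim 3.3.** *Every monochromatic edge of $f$ has an endpoint at which $a=b$.*

*Proof.* An edge that changes $v$ is not monochromatic, because $S_F^{a,b}$ is proper. Any other edge moves one pair $(p(x_i),\tau_i)$ along an edge of $\mathcal H_k\times\{0,1\}$.

If that edge avoids the origin, then $F$ is unchanged and contains $i$. By $(*)$, the first term of (1) is unchanged, while the sum changes.

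Otherwise the sum is unchanged, and the two endpoints have sets $F$ and $F\cup\{i\}$. Let $a,b$ be the labels at the first endpoint. By $(*)$, the first terms are $S_F^{a,b}(v)$ and $S_{F\cup\{i\}}^{a,b}(v)$. By property 2, they differ if $a\neq b$. □

**Claim 3.4.** *If all entries of $\mathbf a$ and $\mathbf b$ are independent and uniform in $[L]$, then $f$ is $\epsilon$-far from proper with probability $1-o(1)$.*

*Proof.* Call $h:X\to[L]$ *spread* if, for all $l\in[L]$ and $T_0\in\mathcal T$,
$$|h^{-1}(l)\setminus T_0|\le\frac{|X\setminus T_0|+\epsilon|X|}{L}
\quad\text{and}\quad
|h^{-1}(l)\cap p^{-1}(0)|\ge\frac{2^{-k}|X|}{2L}.\tag{2}$$
For a uniformly random $h$, Hoeffding's inequality shows that each inequality fails with probability at most
$$\exp(-2\epsilon^2|X|/L^2)\le\exp(-2\epsilon^22^{-\epsilon n/2}|X|).$$
This is small enough for a union bound over $2^{O(n)}|\mathcal T|$ events. Hence, with probability $1-o(1)$, the table $\mathbf b$ is spread, and so is every restriction of $\mathbf a$ to one of its arguments. Assume this, and suppose that a proper coloring $g$ differs from $f$ on at most $\epsilon|D|$ points.

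A *cell* is a point $x\in X^K$ with $p(x_i)=0$ for all $i$. It is *matched* if $a=b$. By the second inequality of (2) for $\mathbf b$, there are at least $2^{-kK}|X|^K/(2L)$ matched cells.

A *fiber* is a subset of $D$ obtained as follows. Fix $i\in[K]$ and $v\in Q$, let $\tau$ be the unit vector $e_i$, fix $x_j$ with $p(x_j)=0$ for every $j\ne i$, and let $x_i$ range over $X$. Distinct fibers are disjoint. On a fiber,
$$f=S_{\{i\}}^{a,b}(v)+c(p(x_i)),$$
and the first term is constant by $(*)$.

Let $T\subseteq X$ be the set on which $g=f$ in a given fiber. Suppose a point has a $j$-neighbor in $T$ for every $j$. Since $c$ is frozen, these neighbors carry all colors except the value of $f$ at that point. As $g$ is proper, the point lies in $T$. Thus $T$ is closed.

The matched cells of the fiber lie in one level set of a spread function. By Lemma 3.2 and (2), the number of them outside $T$ is at most
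$$\frac{2^k|X\setminus T|+(2^k+1)\epsilon|X|}{L}.$$
Sum this over all fibers. There are then at most $2^{k+2}\epsilon|D|/L$ triples $(x,i,v)$ such that $x$ is a matched cell and $g(x,e_i,v)\neq f(x,e_i,v)$. Since $|D|=|X|^K2^K|Q|$, some matched cell $x$ occurs in at most $2^{kK+k+K+3}\epsilon|Q|=\delta|Q|$ of these triples.

For this cell, all but at most $\delta|Q|$ points $v$ satisfy $g(x,e_i,v)=S_{\{i\}}^{a,a}(v)$ for every $i$. At each such $v$, the color $g(x,0,v)$ differs from all these values. So the proper coloring $g(x,0,\cdot)$ of $Q$ contradicts property 3. □

*Proof of Theorem 1.2.* Let $\mathcal N$ be the distribution of Claim 3.4. To sample from $\mathcal Y$, choose a uniformly random set $\Lambda\subset[L]$ of size $L/2$. Then draw the entries of $\mathbf a$ from $\Lambda$ and those of $\mathbf b$ from its complement, uniformly and independently. By Claim 3.3, all colorings from $\mathcal Y$ are proper.

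A query to $f$ can be answered by reading two table entries. Consider a deterministic algorithm that adaptively reads exactly $M<L/2$ distinct entries. Fix a sequence of $M$ distinct labels as its answers. This sequence determines which answers come from which table. It has probability $L^{-M}$ under $\mathcal N$. Under $\mathcal Y$, it has probability at least
$$\Big(\frac{L/2-M}{L}\Big)^M\Big(\frac2L\Big)^M\ge\Big(1-\frac{2M^2}{L}\Big)L^{-M}.$$
Under $\mathcal N$, some label repeats with probability at most $M^2/L$. So the two answer distributions are within total variation distance $3M^2/L$. By Claim 3.4 and Yao's principle, a tester needs $\Omega(\sqrt L)=2^{\Omega(n)}$ queries.

By Claim 3.3, the expected fraction of monochromatic edges under $\mathcal N$ is at most $2/L$. Markov's inequality and Claim 3.4 give the second assertion.

For general $d$, take the largest $n$ for which $D$ has dimension at most $d$. Append the remaining coordinates $z$ and use the coloring $f+\chi(z)$. This preserves properness and $\epsilon$-farness, and does not increase the fraction of monochromatic edges. □

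### 3.2 Dense closed sets are mostly generated by few points

*Proof of Lemma 3.2.* Intersections of closed sets are closed, so every subset of $X$ has a closure. Let $\mathcal T$ consist of the closures of all sets of size at most $k2^{-\epsilon n}|X|$. Since $|X|=2^{kn}$, the bound on $|\mathcal T|$ follows.

Let $T$ be closed. A *box* is a product of $k$ edges, one from each block. Every point lies in $n^k$ boxes, and there are $|X|n^k/2^k$ boxes in all. At most $|X\setminus T|\,n^k$ of them are not contained in $T$.

Starting from $T$, repeatedly delete a point that, for some $j$, has fewer than $\epsilon n$ remaining $j$-neighbors. Each deletion destroys at most $\epsilon n^k$ of the remaining boxes. Let $T'$ be the final set. It contains at most $|T'|n^k/2^k$ boxes, and therefore
$$|T'|\ge|X|-2^k\big(|X\setminus T|+\epsilon|X|\big).$$

Choose $o\in X$ uniformly at random. Call $x\in T'$ a *seed* if, for some $j$, none of its $j$-neighbors in $T'$ is closer to $o$ than $x$ is. The neighbors of $x$ are closer to $o$ independently, each with probability $1/2$. So $x$ is a seed with probability at most $k2^{-\epsilon n}$.

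Fix $o$ with at most $k2^{-\epsilon n}|X|$ seeds, and let $T_0\in\mathcal T$ be their closure. Induction on the distance to $o$ gives $T'\subseteq T_0$. Since $T$ is closed, $T_0\subseteq T$. □

### 3.3 Placing 2-CNF formulas in the hypercube

Put $m=21n$, $N=2^{2m}$, $\Delta=2^{21}$ and $W=\mathcal H_{2m+1}$. Our formulas are described by an independent set $C\subseteq W$, a map $\operatorname{sgn}:C\to\{0,2\}^2$, and sets $\Gamma_a,\Gamma'_a\subseteq W$ for $a\in[L]$.

The formula $\Phi_{a,b}$ has one $\{0,2\}$-valued variable for each connected component of $\Gamma_a$, and one for each connected component of $\Gamma'_b$. Each point $w\in C\cap\Gamma_a\cap\Gamma'_b$ is a clause. If $\operatorname{sgn}(w)=(s,s')$, the clause says that the component of $w$ in $\Gamma_a$ has value $s$, or its component in $\Gamma'_b$ has value $s'$.

**Lemma 3.5.** *Let $\kappa=1/(64\Delta^4)$. For large $n$ and $L\le2^{\kappa n}$, these objects can be chosen so that:*

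1. *every variable occurs in at most $\Delta$ clauses;*
2. *$\Phi_{a,b}$ is satisfiable whenever $a\neq b$;*
3. *every assignment falsifies at least $3N/\Delta$ clauses of $\Phi_{a,a}$.*

*Proof.* **A bounded-degree graph.** Take two disjoint copies of $\{0,1\}^m$, called *left* and *right* strings. Arrange the $m$ coordinates in 21 rows of length $n$. For every string $z$ on either side, independently choose a set $J(z)$ consisting of one uniformly random coordinate from each row. For left strings $u$ and right strings $v$, define
$$U=\{(u,v):|u|\text{ is even, and }v\text{ has even weight outside }J(u)\},$$
$$U'=\{(u,v):|v|\text{ is even, and }u\text{ has even weight outside }J(v)\}.$$
A component of $U$ is a subcube of size $\Delta$ in which only the coordinates $J(u)$ of $v$ vary. The components of $U'$ are symmetric. Since $|U|=|U'|=N/4$, there are $N/(2\Delta)$ components in total.

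Let $G$ be the bipartite graph on these components in which each point of $U\cap U'$ is an edge joining its two components. It is simple and has maximum degree at most $\Delta$.

The set $U\cap U'$ is independent in the hypercube, because both of its strings have even weight. For any fixed $J$, a quarter of all strings have even weight both overall and outside $J$. As $J(u)$ and $J(v)$ are independent, $\mathbb E|U\cap U'|=(2^m/4)^2=N/16$.

**Removing short cycles.** Let $\ell=\lfloor n/(8\Delta^4)\rfloor$. A *loop* is a sequence $z_0,\dots,z_{2t}$ of strings from alternating sides, with $2\le2t\le\ell$, such that:

- $z_0,\dots,z_{2t-1}$ are distinct, and $z_{2t}=z_0$;
- for $0<j<2t$, step $j$ obtains $z_{j+1}$ from $z_{j-1}$ by flipping a nonempty subset of $J(z_j)$.

Call $(u,v)$ *exceptional* if $\{u,v\}=\{z_0,z_1\}$ for some loop. A cycle in $G$ gives a periodic sequence of strings obeying the flipping rule. If the cycle has length at most $\ell$, a shortest segment with equal ends is a loop. So every such cycle contains an exceptional edge.

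Fix $z_0$, $z_1$, $t$, and the rows in which each step flips a coordinate. There are at most $\Delta^{2t}$ choices of rows. Reveal $J(z_1),J(z_2),\dots$ in order. They are independent and uniform as long as the strings are distinct.

Suppose the odd steps make $r\ge t$ flips in total. If $z_{2t}=z_0$, at least $r/2$ of these flips repeat a coordinate flipped in an earlier odd step. Each flip does so with conditional probability at most $t/n$. The probability of a loop is thus at most $2^r(t/n)^{r/2}\le(4t/n)^{t/2}$. A fixed pair is therefore exceptional with probability at most
$$2\sum_{1\le t\le\ell/2}(4\Delta^4t/n)^{t/2}=o(1),$$
since the $t$th term is at most $2^{-t}$ and tends to 0 for each fixed $t$.

Fix $J$ so that the set $E$ of nonexceptional points of $U\cap U'$ has size at least $N/32$. The edges in $E$ form no cycle of length at most $\ell$.

**Choosing the clauses.** Give the points of $E$ independent uniform signs in $\{0,2\}^2$. For each $a$, let $E_a$ contain each point of $E$ independently with probability $2^{-11}$.

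Fix $a$ and an assignment to the vertices of $G$. The number of falsified clauses in $E_a$ is binomial with mean $2^{-13}|E|\ge8N/\Delta$. By the Chernoff bound, it is below $4N/\Delta$ with probability at most $e^{-N/\Delta}$. There are $L\cdot2^{N/(2\Delta)}$ choices of $a$ and the assignment. So with probability $1-o(1)$, all these numbers are at least $4N/\Delta$.

The graph $G$ has at most $2N\Delta^\ell$ paths with $\ell$ edges. For $a\neq b$, each lies in $E_a\cap E_b$ with probability at most $(2\Delta)^{-\ell}$. Since $L\le2^{\ell/4}$, the expected number of paths lying in some such intersection is $o(N)$. With probability $1-o(1)$, there are at most $N/\Delta$ of them.

Fix an outcome with both properties, and delete one edge of each of these paths from all the sets $E_a$. Every assignment still falsifies at least $3N/\Delta$ clauses in each $E_a$. For $a\neq b$, the set $E_a\cap E_b$ has no short cycle and no path with $\ell$ edges, so it is a forest. Its clauses are satisfiable: root each tree, and let every other vertex satisfy the clause joining it to its parent.

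Finally, put
$$C=E\times\{1\},\qquad\Gamma_a=(U\times\{0\})\cup(E_a\times\{1\}),\qquad\Gamma'_a=(U'\times\{0\})\cup(E_a\times\{1\}).$$
Since $E$ is independent, the components of $\Gamma_a$ and $\Gamma'_b$ correspond to those of $U$ and $U'$. The clauses of $\Phi_{a,b}$ are those in $E_a\cap E_b$. □

### 3.4 Encoding the formulas by colorings

We now prove Lemma 3.1. For $\lambda=(s,s')\in\{0,2\}^2$, let $C_\lambda=\operatorname{sgn}^{-1}(\lambda)$. Let $\Theta$ be the graph consisting of two nodes $P,P'$ joined by four paths
$$P,\ A_\lambda,\ V_\lambda,\ A'_\lambda,\ P'\qquad(\lambda\in\{0,2\}^2).$$
A *state* is a Lipschitz function $W\times\Theta\to\mathbb Z_4$. We describe it by listing its five values along path $\lambda$ at each $w\in W$. The nodes $P$ and $P'$ will hold the variables, and $V_\lambda$ will select a true literal of the clause.

**Definition 3.6 (Standard state).** *A standard state is given by Lipschitz functions $P:W\to\{0,2,3\}$ and $P':W\to\{0,1,2\}$, viewed as maps into the square. They specify the values at the two end nodes. For each $w$ and $\lambda=(s,s')$, the three middle values are one of the following.*

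| Mode | Values | Allowed when |
|---|---|---|
| neutral | $(3,2,1)$ | always |
| left | $(s,1,1)$ | $w\in C_\lambda$ and $P(w)\neq s+2$ |
| right | $(3,3,s')$ | $w\in C_\lambda$ and $P'(w)\neq s'+2$ |

This does define a state. Consecutive values on a path never differ by 2. Along an edge of $W$, the values at $A_\lambda$ stay in $\{3,s\}$, and those at $A'_\lambda$ stay in $\{1,s'\}$. At $V_\lambda$, one endpoint of the edge has value 2, because $C$ is independent, and the value 0 never occurs.

Let $\psi$ be the standard state that equals $(3,3,2,1,1)$ everywhere.

We also need three states that constrain the others. For $Z\subseteq W$, write $[y|y']_Z$ for the value that is $y$ if $w\in Z$ and $y'$ otherwise.

| State | Paths | $P$ | $A_\lambda$ | $V_\lambda$ | $A'_\lambda$ | $P'$ |
|---|---|---|---|---|---|---|
| $\alpha_a$ | $s=0$ | $[1\vert0]_{\Gamma_a}$ | $0$ | $[0\vert1]_{C_\lambda}$ | $1$ | $1$ |
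| $\alpha_a$ | $s=2$ | $[1\vert0]_{\Gamma_a}$ | $[2\vert3]_{\Gamma_a}$ | $2$ | $1$ | $1$ |
| $\beta_b$ | $s'=0$ | $3$ | $3$ | $[0\vert3]_{C_\lambda}$ | $0$ | $[3\vert0]_{\Gamma'_b}$ |
| $\beta_b$ | $s'=2$ | $3$ | $3$ | $2$ | $[2\vert1]_{\Gamma'_b}$ | $[3\vert0]_{\Gamma'_b}$ |
| $\gamma$ | $\lambda\neq(2,2)$ | $3$ | $3$ | $2$ | $1$ | $1$ |
| $\gamma$ | $\lambda=(2,2)$ | $3$ | $[3\vert2]_{C_\lambda}$ | $[0\vert1]_{C_\lambda}$ | $1$ | $1$ |

The two values in each bracket are adjacent, and at every $w$ consecutive entries of a row are equal or adjacent. So $\alpha_a$, $\beta_b$ and $\gamma$ are states. Comparing the two tables column by column gives the next claim.

**Claim 3.7.** *Every standard state $\sigma$ satisfies $\sigma\sim\psi$. Moreover:*

- *$\sigma\sim\alpha_a$ if $P\ne3$ on $\Gamma_a$, $P\neq2$ outside $\Gamma_a$, and path $\lambda$ is never neutral on $C_\lambda$ when $s=0$;*
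- *$\sigma\sim\beta_b$ if $P'\ne1$ on $\Gamma'_b$, $P'\neq2$ outside $\Gamma'_b$, and path $\lambda$ is never neutral on $C_\lambda$ when $s'=0$;*
- *$\sigma\sim\gamma$ if path $(2,2)$ is never neutral on $C_{(2,2)}$.*

**Transferring states to $Q$.** Consider the grid $\{0,\dots,6\}\times\{0,\dots,9\}$, with points $(y,z)$. Assign the rows $z=0,3,6,9$ to the four paths of $\Theta$. Let $\nu(y,z)=P$ for $y\le1$ and $\nu(y,z)=P'$ for $y\ge5$. For $y=2,3,4$, let $\nu(y,z)$ be $A_\lambda,V_\lambda,A'_\lambda$ respectively, where $\lambda$ is the path whose row is nearest to $z$. The *skeleton* consists of the four assigned rows and the columns $y=0$ and $y=6$.

Let $\mu$ map $0,3$ to $0$ and map $1,2$ to $1$. Given a state $\sigma$, assign to $(w,y,z)$ the value $\sigma(w,\nu(y,z))$ on the skeleton, and its image under $\mu$ elsewhere.

The result is Lipschitz. Edges inside the skeleton are mapped by $\nu$ to edges or nodes of $\Theta$. Values outside the skeleton lie in $\{0,1\}$. An edge leaving the skeleton preserves $\nu$, and $\mu$ moves each value by at most 1. The construction also preserves the relation $\sim$ between states.

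Write $Q=W\times\mathcal H_6\times\mathcal H_9$, and map the last two factors to the grid by taking weights. From now on we regard states as Lipschitz functions on $Q$.

*Proof of Lemma 3.1.* We first choose states $\sigma_F$.

- Let $\sigma_{\{1\}}=\alpha_a$, $\sigma_{\{2\}}=\beta_b$ and $\sigma_{\{3\}}=\gamma$.
- If $a=b$, let $\sigma_\emptyset=\psi$. Otherwise, take a satisfying assignment of $\Phi_{a,b}$. Use it for $P$ on $\Gamma_a$ and for $P'$ on $\Gamma'_b$, and put $P=3$ and $P'=1$ outside these sets. At each $w\in C_\lambda$, choose left or right for path $\lambda$. One of them is allowed, since otherwise $w$ would be a falsified clause.
- For $F=\{1,2\}$, take $P\equiv P'\equiv0$. On $C_\lambda$, choose left if $s=0$, right if $\lambda=(2,0)$, and neutral if $\lambda=(2,2)$.
- For the other pairs containing 1, take $P\equiv0$ and $P'\equiv1$, and choose right on each $C_\lambda$.
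- For pairs not containing 1, take $P\equiv3$ and $P'\equiv0$, and choose left on each $C_\lambda$.
- For $|F|\ge3$, let $\sigma_F=\psi$.

For these sets $F$, define
$$S_F^{a,b}=(\sigma_F+2\chi+2|F|)\bmod4,$$
viewed as a coloring with colors $\{0,1,2,3\}\subseteq\mathbb Z_q$.

It remains to treat the singletons $\{i\}$ with $4\le i\le K$, which exist only when $q>4$. Match these indices with the pairs $(j,e)\in\{4,\dots,q-1\}\times\{0,1\}$. Let $S_{\{i\}}^{a,b}$ equal $j$ where $\chi=e$, and $(\psi+2\chi+2)\bmod4$ elsewhere.

All these colorings are proper, and property 1 holds by construction. Property 2 follows from Fact 2.1 and Claim 3.7. For the singletons with $i\ge4$, it uses only that $\sigma_F$ is standard when $|F|\in\{0,2\}$.

To prove property 3, suppose that a proper coloring $g$ agrees with some $S_{\{i\}}^{a,a}$ on at most $\delta|Q|=N/\Delta^2$ points. Call $w\in W$ *bad* if it is the first coordinate of one of these points, and *good* otherwise.

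Over good $w$, the singletons with $i\ge4$ exclude all colors above 3. There the function $h=(g+2\chi)\bmod4$ violates no edge, and it satisfies $h\sim\alpha_a$, $h\sim\beta_a$ and $h\sim\gamma$. Fix a copy of the grid by choosing maximal chains in $\mathcal H_6$ and $\mathcal H_9$, and consider $h$ on its skeleton.

Let $w\in\Gamma_a$ be good. At the skeleton points representing $P$, we have $h\sim1$ and $h\sim3$, so $h\in\{0,2\}$. These points are connected, so they share one value. For the same reason, this value is constant on every component of $\Gamma_a$ that has no bad point. The same holds for $P'$ and $\Gamma'_a$.

Assign these values to the corresponding variables of $\Phi_{a,a}$, and assign arbitrary values to the components containing bad points. The latter variables occur in at most $2\Delta\cdot N/\Delta^2=2N/\Delta$ clauses.

Consider any other clause $w$, with sign $\lambda=(s,s')$. The table gives $h(A_\lambda)\in\{s,3\}$ and $h(A'_\lambda)\in\{s',1\}$. The values of $\alpha_a,\beta_a,\gamma$ at $V_\lambda$ include both 0 and 2, so $h(V_\lambda)\in\{1,3\}$.

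- If $h(V_\lambda)=1$, then $h(A_\lambda)=s$, and hence $h(P)=s$.
- If $h(V_\lambda)=3$, then $h(A'_\lambda)=s'$, and hence $h(P')=s'$.

In both cases the clause is satisfied. So at most $2N/\Delta$ clauses are falsified, contradicting Lemma 3.5. □

## 4 Triangle-Free Ranges

In this section we prove Theorem 1.3 and Corollary 1.4. The upper bounds follow from the next lemma, proved in Section 4.1.

**Lemma 4.1.** *Let $H$ be a connected graph with no cycle of length 3 or 4. If $f:\mathcal H_d\to H$ violates an $\eta$ fraction of the edges, then $f$ can be made Lipschitz by changing an $O(d^3\eta)$ fraction of its values.*

*Proof of Theorem 1.3.* For part 1, sample $O(d^3/\epsilon)$ uniformly random edges and reject if one of them is violated. Correctness follows from Lemma 4.1.

For part 2, we use the standard retraction onto a shortest cycle [15]. Let $v_0v_1v_2v_3$ be a 4-cycle, and let $H'$ be $H$ without the edge $v_3v_0$. Since $H$ has no triangle, $d_{H'}(v_0,v_j)=j$ for $0\le j\le3$. Hence the map
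$$y\mapsto v_{\min\{3,\,d_{H'}(v_0,y)\}}$$
is Lipschitz from $H$ to the cycle and fixes the cycle. Composing with it turns any repair in $H$ of a function into the cycle into a repair inside the cycle, with no additional changes. Such a function therefore has the same distance to Lipschitz in both ranges, and Theorem 1.1 applies. □

*Proof of Corollary 1.4.* Given a 3-coloring $f$, let $f'(x)$ be the vertex of the cycle $\mathbb Z_6$ congruent to $f(x)$ modulo 3 and to $\chi(x)$ modulo 2. The edges violated by $f'$ are exactly the monochromatic edges of $f$.

Let $g:\mathcal H_d\to\mathbb Z_6$ be Lipschitz, and add 1 to $g(x)$ whenever its parity differs from $\chi(x)$. The difference along each edge is now odd and lies in $\{-2,\dots,2\}$, so it is $\pm1$. Reducing modulo 3 gives a proper coloring that agrees with $f$ wherever $g=f'$. By Lemma 4.1, an $\epsilon$-far coloring thus has an $\Omega(\epsilon/d^3)$ fraction of monochromatic edges, and sampling edges finds one. □

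### 4.1 Lifting to a tree

**Claim 4.2.** *If a function $h$ from $\mathcal H_d$ to a tree violates an $\eta$ fraction of the edges, then it can be made Lipschitz by changing an $O(d^2\eta)$ fraction of its values.*

*Proof.* Let $\mathcal M$ be a maximal collection of disjoint pairs $\{x,y\}$ whose images are at distance more than $\|x-y\|_1$. On the remaining points, $h$ is Lipschitz. It extends to all points, one at a time, because finitely many pairwise intersecting balls in a tree have a common vertex. So $2|\mathcal M|$ changes suffice.

Mark the vertices in the image of $h$. The whole tree is the *piece* of level 0. In each piece with a marked vertex, choose a *center* whose removal leaves components with at most half of the piece's marked vertices. These components are the pieces of the next level. No piece of level $d+1$ has a marked vertex.

For every pair in $\mathcal M$, the path between its images lies in some piece and passes through that piece's center. Some level accounts for at least $|\mathcal M|/(d+1)$ pairs. In every piece of this level, orient each branch at the center entirely toward the center or entirely away from it, by independent fair coins. Orient all other edges arbitrarily. Let $\pi$ be an integer-valued function on the tree that increases by 1 along every oriented edge.

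Each of the paths above is directed with probability at least $1/2$. So for some $\pi$, the function $\pi\circ h$ fails the Lipschitz condition on at least $|\mathcal M|/(2d+2)$ disjoint pairs. Every edge violated by $\pi\circ h$ is violated by $h$. Fact 2.3 now gives $\eta=\Omega(|\mathcal M|/(d^22^d))$. □

*Proof of Lemma 4.1.* Associate with every edge $\{x,y\}$ a shortest path in $H$ between $f(x)$ and $f(y)$. Choose $o\in\mathcal H_d$ uniformly at random, and write
$$x^{(j)}=(x_1,\dots,x_j,o_{j+1},\dots,o_d).$$
Let $h(x)$ be the walk in $H$ obtained by concatenating the paths along $x^{(0)},\dots,x^{(d)}$ and cancelling all backtracking. The nonbacktracking walks from $f(o)$ form a tree, in which a walk is adjacent to its one-step extensions. The endpoint map from this tree to $H$ is Lipschitz and sends $h(x)$ to $f(x)$.

Consider an edge $\{x,y\}$ in direction $i$, with $x_i=o_i$. Its *ladder* consists of the rungs $\{x^{(j)},y^{(j)}\}$ for $j\ge i$, and the two rails $x^{(i)},\dots,x^{(d)}$ and $y^{(i)},\dots,y^{(d)}$.

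Suppose that $f$ violates no edge of the ladder. Each square of the ladder is then mapped to a closed walk of length at most 4. This walk cancels completely, since $H$ has no cycle that short. By induction on $j$, the walk $h(y^{(j)})$ is obtained from $h(x^{(j)})$ by appending the image of the $j$th rung and cancelling. So $h$ does not violate $\{x,y\}$.

For random $o$ and a random edge, each edge of the ladder is uniform among the edges in its direction. The expected number of violated rungs is at most $d\eta$, and the same bound holds for each rail. Hence, for some $o$, the function $h$ violates at most a $3d\eta$ fraction of the edges. Repair $h$ by Claim 4.2 and apply the endpoint map. □

## 5 Applications to Integer Outputs and Local Reconstruction

*Proof of Corollary 1.5.* For finite $p$, two points of $\mathbb Z^t$ are within $\ell_p$ distance 1 iff they are equal or adjacent in the grid graph. So the Lipschitz functions on $\mathcal H_d$ are the same for the two ranges. For $t\ge2$, the grid is triangle-free and has a 4-cycle, so Theorem 1.3 applies. □

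*Proof of Corollary 1.6.* Let $\epsilon$ be as in Theorem 1.1. Run the filter with one random seed on $\lceil2/\epsilon\rceil$ uniformly random points, and accept iff its answers agree with $f$. A Lipschitz function is accepted with probability at least $2/3$. An $\epsilon$-far function is rejected with probability at least $\frac9{10}(1-e^{-2})>\frac23$. This tester calls the filter a constant number of times, so Theorem 1.1 gives the bound. □
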